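# Fisher Discriminant Analysis with Fewer Labels than Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Fisher discriminant analysis (RFDA) learns a projection from labeled data, and distance-based classifiers use only the metric that this projection induces. Randomized algorithms for RFDA approximate the projection matrix and read every label. In this paper, we ask how many labels the metric requires when the data points and the class sizes are known. For $c$ classes and at most $D$ effective degrees of freedom, we show that $D/\varepsilon^2+\sqrt{cD}/\varepsilon$ labels are necessary and, up to logarithmic factors, sufficient to approximate all projected squared distances to accuracy $\varepsilon$. The projection matrix itself requires $\Omega(c/\varepsilon^2)$ labels. Thus, when $c$ is large, the metric can be recovered although most classes are never observed. Our algorithm uses two rounds of queries and makes no assumption on the data or on the balance of the classes. The second round cannot be avoided: the optimal number of labels for one round is $\Theta(D\min\{c,D\}/\varepsilon^2+D\sqrt c/\varepsilon)$.

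## 1 Introduction

Fisher discriminant analysis looks for directions along which the class means are spread out relative to the data as a whole. In applications such as face and speaker verification, the number of classes is very large, and the resulting projection is used to compare pairs of new points.

Let $A\in\mathbb R^{n\times d}$ be a centered data matrix. Its $i$-th row has a label $y_i\in\{1,\dots,c\}$, and class $j$ has $n_j\ge1$ members. The rescaled class membership matrix $\Omega\in\mathbb R^{n\times c}$ has entries $\Omega_{ij}=1/\sqrt{n_j}$ if $y_i=j$ and zero otherwise, so $\Omega^\top\Omega=I_c$. Given $\lambda>0$, RFDA solves the eigen-problem

$$A^\top\Omega\Omega^\top A\,X=(A^\top A+\lambda I_d)\,X\Lambda .\tag{1}$$

Let $A=U\Sigma V^\top$ be the thin SVD, with non-zero singular values $\sigma_1\ge\dots\ge\sigma_\rho$. The *effective degrees of freedom* are $d_\lambda=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$. Throughout, $D\ge1$ is an upper bound on $d_\lambda$.

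Zhang et al. [2] showed that a suitably scaled solution of eqn. (1) satisfies $XX^\top=GG^\top$, where $G=(A^\top A+\lambda I_d)^{-1}A^\top\Omega$. Hence $X$ and $G$ induce the same distances. For this reason, Chowdhury, Yang and Drineas [1] take $G$ as their target. Their sketching algorithm returns, for any desired $\varepsilon$, a matrix $\widehat G$ with

$$\|u^\top(\widehat G-G)\|_2\le\frac{\varepsilon}{\sqrt\lambda}\,\|VV^\top u\|_2\qquad\text{for all }u\in\mathbb R^d.\tag{2}$$

*Approximating only the distances.* If distances are what matters, it is enough to find any matrix $\widehat X$ with

$$\Big|\,\|u^\top\widehat X\|_2^2-\|u^\top G\|_2^2\,\Big|\le\frac{\varepsilon}{\lambda}\,\|VV^\top u\|_2^2\qquad\text{for all }u\in\mathbb R^d,\tag{3}$$

where $u$ stands for the difference of two test points. Since $\|G\|_2\le1/(2\sqrt\lambda)$, eqn. (2) implies eqn. (3) with accuracy $\varepsilon+\varepsilon^2$. We ask whether passing from the metric to $G$ has a price when labels are the scarce resource.

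In our model, an algorithm is given $A$, $\lambda$ and the class sizes $n_1,\dots,n_c$, and it pays for each label $y_i$ that it queries. A *round* is a batch of queries chosen using only the answers from earlier rounds. Class sizes are known, for example, in a balanced design. Without them, $\Omega(n)$ labels can be necessary even for two classes (see the end of Section 4).

### 1.1 Our Contributions

We determine the number of labels needed for eqn. (3). Our upper bounds establish a stronger structural condition. Define

$$\Sigma_\lambda=\Sigma(\Sigma^2+\lambda I_\rho)^{-1/2},\qquad B=U\Sigma_\lambda,\qquad W=V(\Sigma^2+\lambda I_\rho)^{-1/2},\qquad H=B^\top\Omega\Omega^\top B.$$

Then $\|B\|_2\le1$ and $\|B\|_F^2=d_\lambda$. The squared row norms of $B$ are the row ridge leverage scores of $A$. We construct a positive semidefinite matrix $\widehat H$ such that

$$\|\widehat H-H\|_2\le\varepsilon.\tag{4}$$

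Since $G=WB^\top\Omega$, we have $GG^\top=WHW^\top$. Therefore $\widehat X=W\widehat H^{1/2}$ satisfies eqn. (3), even with the smaller right-hand side $\varepsilon\|W^\top u\|_2^2$.

Eqn. (4) also gives an approximate solution of eqn. (1). The non-zero eigenvalues of $H$ are the RFDA eigenvalues, and the direction $Wv$ has regularized Fisher ratio $v^\top Hv$ for any unit vector $v$. By Weyl's inequality, $\widehat H$ determines every RFDA eigenvalue to within $\varepsilon$. Its $i$-th eigenvector yields a direction whose Fisher ratio is within $2\varepsilon$ of the $i$-th eigenvalue.

The worst-case label complexities are as follows. Here $\widetilde\Theta$ hides at most a factor of order $\ln^2(cD/\varepsilon)$.

| Target | Rounds | Number of labels |
|---|---|---|
| Metric, eqn. (3) or (4) | two or more | $\widetilde\Theta\big(D/\varepsilon^2+\sqrt{cD}/\varepsilon\big)$ |
| Metric, eqn. (3) or (4) | one | $\Theta\big(D\min\{c,D\}/\varepsilon^2+D\sqrt c/\varepsilon\big)$ |
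| Matrix $G$, eqn. (2) | any number | $\Omega(c/\varepsilon^2)$ |

None of these bounds depends on $n$, $d$, the condition number of $A$, or the size of the smallest class. At fixed accuracy and for $c\ge D$, the metric costs about $\sqrt{cD}$ labels, whereas $G$ costs order $c$ or more. Two rounds are as good as full adaptivity up to logarithms. One round loses a factor of about $D$ when $c=D$.

### 1.2 Prior Work

Our starting point is [1]. That paper and other work on sketching for RFDA [3, 4] and ridge regression [5, 6] reduce running time, and they use all the labels.

Label queries have been studied for regression with a single response. Chen and Price [7] showed that $O(d/\varepsilon)$ labels give a $(1+\varepsilon)$-approximation of the least-squares objective. Devvrit, Rajaraman and Awasthi [8] obtained $O(d_\lambda/\varepsilon)$ for ridge regression, and Gajjar et al. [9] recently treated constrained problems. In our setting, randomized matrix multiplication [10] with row ridge leverage scores gives eqn. (2), and hence eqn. (3), from $O(cD/\varepsilon^2)$ labels. By Theorem 3(c), no method that proceeds through eqn. (2) can be sublinear in $c$.

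The work closest in spirit is in distribution testing, where counting collisions goes back to Goldreich and Ron [11]. Levi, Ron and Rubinfeld [12] test whether $c$ scalar distributions have similar means using about $\sqrt c$ samples. Diakonikolas and Kane [13] test whether $c$ distributions on $D$ symbols are identical using about $\sqrt{cD}$ samples, when the mixing weights are known. These results decide a hypothesis. We estimate the whole between-class scatter in spectral norm, for arbitrary vectors and arbitrary class sizes. We are not aware of an earlier bound for this problem that is sublinear in $c$.

Several of our ingredients are known:

- Products of independent estimates of a mean are used in sliced inverse regression [14], learnability estimation [15] and meta-learning [16].
- Pilot samples and online learning have been used to choose sampling probabilities that reduce a scalar variance [17, 18]. We control a matrix variance by matrix multiplicative weights [19].
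- Truncating large importance weights is a standard device [20].

### 1.3 Notations

We write $b_i\in\mathbb R^\rho$ for the $i$-th row of $B$, viewed as a column vector, and $\Omega_{i*}$ for the $i$-th row of $\Omega$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The symbol $\lesssim$ hides an absolute constant.

For a square matrix $M$, we obtain $[M]_+$ from $(M+M^\top)/2$ by setting its negative eigenvalues to zero. If $H\succeq0$, those eigenvalues are at least $-\|M-H\|_2$, and so

$$\|[M]_+-H\|_2\le2\|M-H\|_2.\tag{5}$$

## 2 Two-Round Approach

Write $H=ZZ^\top$ with $Z=B^\top\Omega$. We multiply two sampled estimates of $Z$. With fewer than $c$ labels, most columns of either estimate are zero. Their product can still be accurate, because it is a sum over *pairs* of sampled points from the same class. For balanced classes, $s$ uniformly chosen points contain about $s^2/c$ such pairs, and $D/\varepsilon^2$ pairs correspond to $s=\sqrt{cD}/\varepsilon$.

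The difficulty comes from the weights $1/\sqrt{n_j}$. Many small classes may contribute variance along one unknown direction, and ridge leverage scores cannot detect this. Our first round learns which directions need more samples, and our second round samples accordingly.

---

**Algorithm 1** Two-Round RFDA Metric

**Input:** $A$, $\lambda$, $D$, class sizes $n_1,\dots,n_c$, and $\varepsilon,\eta\in(0,1)$.

**Initialize:** Keep only the $k$ columns of $B$ with $(\Sigma_\lambda)_{ii}>\varepsilon$. If $k=0$, return zero. Set $S_0=0_{k\times k}$ and

$$L=\ln\frac{13\,cD}{\varepsilon^2\eta},\qquad s=\Big\lceil\frac{DL^2}{\varepsilon^2}+\frac{L\sqrt{cD}}{\varepsilon}\Big\rceil,\qquad\delta=\frac{\|B\|_F^2}{s}.$$

**Round 1.**

1. Draw $i_1,\dots,i_{2s}$ independently with probabilities $\|b_i\|_2^2/\|B\|_F^2$, and query their labels.
2. Let $m_j$ count the draws among $i_{s+1},\dots,i_{2s}$ that lie in class $j$. Set $\alpha_j=\delta L(2m_j+8L)$, and write $\omega_i=\alpha_{y_i}/n_{y_i}$.
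3. For $t=1,\dots,s$, with $i=i_t$, set
$$R_t=\frac{e^{S_{t-1}}}{\operatorname{tr}e^{S_{t-1}}},\qquad S_t=S_{t-1}+\frac{\omega_i}{\omega_i+s\,b_i^\top R_tb_i}\cdot\frac{b_ib_i^\top}{\|b_i\|_2^2}.$$
4. For every $i$, set $r_i=\|b_i\|_2^2/\delta+\sum_{t=1}^sb_i^\top R_tb_i$ and $\pi_i=\min\{1,r_i\}$.

**Round 2.**

5. Form independent sets $I_1,I_2$, each containing every $i$ independently with probability $\pi_i$. If $|I_1|+|I_2|>8s$, return zero. Otherwise, query their labels.
6. Let $K_1=\{i:r_i\ge\omega_i\}$ and $\widetilde Z_1=\sum_{i\in I_1\cap K_1}b_i\Omega_{i*}/\pi_i$, with columns $\tilde z_1,\dots,\tilde z_c$.
7. Let $K_2=\{i\in K_1:r_in_{y_i}\ge\delta L^2\|\tilde z_{y_i}\|_2^2/\varepsilon^2\}$ and $\widetilde Z_2=\sum_{i\in I_2\cap K_2}b_i\Omega_{i*}/\pi_i$.

**Output:** $\widehat H=[\widetilde Z_2\widetilde Z_1^\top]_+$, padded with zeros to size $\rho\times\rho$.

---

The algorithm evaluates $\omega_i$, and membership in $K_1$ or $K_2$, only at points whose labels it has queried.

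**Theorem 1.** *For every $A$, $\lambda>0$ and labeling, Algorithm 1 queries at most*

$$10s=O\Big(\frac{DL^2}{\varepsilon^2}+\frac{L\sqrt{cD}}{\varepsilon}\Big)$$

*labels in two rounds. With probability at least $1-\eta$, its output satisfies $\|\widehat H-H\|_2\le C\varepsilon$, where $C$ is an absolute constant.*

Running the algorithm with $\varepsilon/C$ therefore gives eqns. (3) and (4). Our second result concerns a single round and is proved in Appendix B.

**Theorem 2.** *For $0<\varepsilon<1$, one round of $O(D\min\{c,D\}/\varepsilon^2+D\sqrt c/\varepsilon)$ queries suffices to satisfy eqns. (3) and (4) with probability at least $2/3$.*

Our third result gives the lower bounds.

**Theorem 3.** *Let $c\ge2$ and $D\ge1$ be integers, and let $0<\varepsilon\le1/200$. Consider a randomized algorithm that makes at most $s$ queries and succeeds with probability at least $2/3$ on every instance with at most $c$ classes and $d_\lambda\le D$.*

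*(a) If success means eqn. (3), then $s=\Omega(D/\varepsilon^2+\sqrt{cD}/\varepsilon)$, for any number of rounds.*

*(b) If success means eqn. (3) and there is one round, then $s=\Omega(D\min\{c,D\}/\varepsilon^2+D\sqrt c/\varepsilon)$.*

*(c) If success means eqn. (2), then $s=\Omega(c/\varepsilon^2)$, for any number of rounds.*

*Running time of Algorithm 1.* Each retained column contributes more than $\varepsilon^2$ to $d_\lambda$, so $k\le D/\varepsilon^2$. After the SVD of $A$, the work consists of $O(s)$ eigendecompositions of $k\times k$ matrices and $O((n+s)k^2)$ further operations.

## 3 Proof of Theorem 1

Let $\Pi$ be the projection onto the $k$ retained coordinates. Since $\|B(I-\Pi)\|_2\le\varepsilon$, we have

$$\|H-\Pi H\Pi\|_2\le2\|(I-\Pi)H\|_2\le2\varepsilon.$$

We may thus assume that $B$ has $k\ge1$ columns. The choice of $s$ ensures that

$$\delta L^2\le\varepsilon^2\qquad\text{and}\qquad c\,\delta L^2\le s\,\varepsilon^2.\tag{6}$$

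For $K\subseteq\{1,\dots,n\}$, let $Z_K=\sum_{i\in K}b_i\Omega_{i*}$. Let $\mu_j=\sum_{i:y_i=j}\|b_i\|_2^2$ be the total ridge leverage of class $j$. From $\|\Omega\|_2=1$ and the Cauchy–Schwarz inequality,

$$\|Z_K\|_2^2\le\Big\|\sum_{i\in K}b_ib_i^\top\Big\|_2\le1,\qquad\|Z_Ke_j\|_2^2\le\mu_j.\tag{7}$$

Our first lemma shows that step 2 overestimates these class totals.

**Lemma 4.** *We always have $\alpha_j\ge8\delta L^2$ and $\sum_i\omega_i\le10s\varepsilon^2$. With probability at least $1-ce^{-L}$, we also have $\alpha_j\ge L\mu_j$ for all $j$.*

*Proof.* The first claim is immediate. By eqn. (6), $\sum_i\omega_i=\sum_j\alpha_j=2s\delta L+8c\delta L^2\le10s\varepsilon^2$.

The count $m_j$ is binomial with mean $\mu_j/\delta$. If $\mu_j/\delta\le8L$, then $\alpha_j\ge L\mu_j$ holds deterministically. Otherwise, the Chernoff bound gives $\Pr[2m_j<\mu_j/\delta]\le e^{-\mu_j/(8\delta)}\le e^{-L}$. A union bound completes the proof. ∎

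The next lemma describes what the first round achieves. The matrix $\Gamma$ below will control both the variance of the second round and the bias from discarding points.

**Lemma 5.** *We always have $\sum_ir_i\le2s$. With probability at least $1-2ke^{-L}$,*

$$\Gamma:=\sum_{i=1}^n\frac{\omega_i}{\omega_i+r_i}\,b_ib_i^\top\preceq44\,\varepsilon^2I_k.$$

*Proof.* Since $\operatorname{tr}R_t=1$ and $B^\top B\preceq I_k$, we have $\sum_ir_i=s+\sum_t\operatorname{tr}(R_tB^\top B)\le2s$.

Condition on $i_{s+1},\dots,i_{2s}$, which fixes all the $\omega_i$. Let $\mathbb E_t$ denote expectation over $i_t$ given the earlier draws, and put

$$T_t=S_t-S_{t-1},\qquad\Gamma_t=\sum_i\frac{\omega_i}{\omega_i+s\,b_i^\top R_tb_i}\,b_ib_i^\top.$$

Then $0\preceq T_t\preceq I_k$ and $M_t:=\mathbb E_tT_t=\Gamma_t/(s\delta)$. Whatever $R_t$ is, Lemma 4 gives

$$\operatorname{tr}(R_t\Gamma_t)=\sum_i\frac{\omega_i\,b_i^\top R_tb_i}{\omega_i+s\,b_i^\top R_tb_i}\le\frac1s\sum_i\omega_i\le10\varepsilon^2.$$

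By the Golden–Thompson inequality (Proposition 10(a)) and $e^{T_t}\preceq I_k+2T_t$,

$$\mathbb E_t\operatorname{tr}e^{S_t}\le\big(1+2\operatorname{tr}(R_tM_t)\big)\operatorname{tr}e^{S_{t-1}}\le e^{20\varepsilon^2/(s\delta)}\operatorname{tr}e^{S_{t-1}}.$$

Thus $\mathbb E\operatorname{tr}e^{S_s}\le ke^{20\varepsilon^2/\delta}$. By Markov's inequality, $\|S_s\|_2\le20\varepsilon^2/\delta+L$ except with probability $ke^{-L}$.

Next, $e^{-T_t}\preceq I_k-T_t/2$ and $\ln x\le x-1$ give $\ln\mathbb E_te^{-T_t}\preceq-M_t/2$. By Proposition 10(b), the process

$$\operatorname{tr}\exp\Big(\tfrac12\sum_{u\le t}M_u-S_t\Big)$$

is a supermartingale, and it starts at $k$. Hence $\frac12\sum_tM_t\preceq S_s+LI_k$ except with probability $ke^{-L}$.

When both bounds hold,

$$\frac1s\sum_t\Gamma_t=\delta\sum_tM_t\preceq(40\varepsilon^2+4\delta L)I_k\preceq44\varepsilon^2I_k.$$

Finally, the function $x\mapsto\omega_i/(\omega_i+x)$ is convex and decreasing, and $r_i$ is at least the average over $t$ of $s\,b_i^\top R_tb_i$. Therefore $\Gamma\preceq\frac1s\sum_t\Gamma_t$. ∎

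From now on, we fix an outcome of the first round for which the conclusions of Lemmas 4 and 5 hold. We define $\widetilde Z_1$ and $\widetilde Z_2$ whether or not the algorithm stops in step 5. For each class, let

$$\Phi_j=\sum_{i\in K_1:\,y_i=j}\frac{b_ib_i^\top}{r_in_j}.$$

We have $r_i\ge\|b_i\|_2^2/\delta$ for all $i$. On $K_1$ we have $\omega_i/r_i\le2\omega_i/(\omega_i+r_i)$, and outside $K_1$ we have $1\le2\omega_i/(\omega_i+r_i)$. These three facts give, respectively,

$$\operatorname{tr}\Phi_j\le\delta,\qquad\sum_j\alpha_j\Phi_j\preceq2\Gamma,\qquad\sum_{i\notin K_1}b_ib_i^\top\preceq2\Gamma.\tag{8}$$

Combining eqn. (8) with the two lower bounds on $\alpha_j$, we obtain

$$\Big\|\sum_j\mu_j\Phi_j\Big\|_2\lesssim\frac{\varepsilon^2}{L},\qquad\Big\|\sum_j\Phi_j\Big\|_2\lesssim\frac{\varepsilon^2}{\delta L^2}.\tag{9}$$

The following sampling bound will be used four times.

**Lemma 6.** *Fix $K\subseteq K_1$ and a matrix $Q\in\mathbb R^{a\times c}$ with columns $q_j$. Let $I$ contain each $i$ independently with probability $\pi_i$, and let $\widetilde Z=\sum_{i\in I\cap K}b_i\Omega_{i*}/\pi_i$. With probability at least $1-(k+a)e^{-L}$,*

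$$\|(\widetilde Z-Z_K)Q^\top\|_2^2\lesssim L\Big\|\sum_j\|q_j\|_2^2\Phi_j\Big\|_2+\delta L\|Q\|_2^2+\delta L^2\max_{i\in K}\frac{\|q_{y_i}\|_2^2}{r_in_{y_i}}.$$

*Proof.* The matrix on the left equals $\sum_{i\in K}\zeta_i\,b_iq_{y_i}^\top/\sqrt{n_{y_i}}$, where $\zeta_i=\mathbf 1[i\in I]/\pi_i-1$. The $\zeta_i$ are independent and centered. They satisfy $|\zeta_i|\le1/r_i$ and $\mathbb E\zeta_i^2\le1/r_i$, since $\zeta_i=0$ when $r_i\ge1$.

The $i$-th summand therefore has squared norm at most $\delta\|q_{y_i}\|_2^2/(r_in_{y_i})$. The two matrix variances are bounded by

$$\sum_j\|q_j\|_2^2\Phi_j\qquad\text{and}\qquad\sum_j(\operatorname{tr}\Phi_j)\,q_jq_j^\top\preceq\delta\,QQ^\top.$$

The claim follows from the matrix Bernstein inequality (Proposition 10(c)). ∎

The estimate $\widetilde Z_1$ need not be close to $Z$. We only need the following three properties.

**Lemma 7.** *With probability at least $1-(4k+2c+ck)e^{-L}$,*

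$$\|(\widetilde Z_1-Z_{K_1})Z_{K_1}^\top\|_2\lesssim\varepsilon,\qquad\|\widetilde Z_1\|_2^2\lesssim\frac{\varepsilon^2}{\delta L},\qquad\Big\|\sum_j\|\tilde z_j\|_2^2\Phi_j\Big\|_2\lesssim\frac{\varepsilon^2}{L}.$$

*Proof.* Let $\Xi=\widetilde Z_1-Z_{K_1}$, with columns $\xi_j$. Recall that every $i\in K_1$ satisfies

$$r_in_{y_i}\ge\alpha_{y_i}\ge\max\{L\mu_{y_i},\,8\delta L^2\}.$$

For the first bound, apply Lemma 6 with $K=K_1$ and $Q=Z_{K_1}$. Eqns. (6), (7) and (9) give $\|\Xi Z_{K_1}^\top\|_2^2\lesssim\varepsilon^2+\delta L+\delta L\lesssim\varepsilon^2$.

For the second bound, take $Q=I_c$. This gives $\|\Xi\|_2^2\lesssim\varepsilon^2/(\delta L)+\delta L+1$. The claim follows because $\|Z_{K_1}\|_2\le1$ and $\delta L\le1\le\varepsilon^2/(\delta L)$.

For the third bound, take $Q=e_j^\top$ for each $j$. This shows that $\|\xi_j\|_2^2\le C_0$ for all $j$, where $C_0$ is an absolute constant. Now consider the matrices

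$$\min\{\|\xi_j\|_2^2,\,C_0\}\,\Phi_j,\qquad j=1,\dots,c.$$

They are independent, because different classes involve disjoint sets of points. Each is positive semidefinite with norm at most $C_0\delta$. Since $\mathbb E\|\xi_j\|_2^2\le\operatorname{tr}\Phi_j\le\delta$, their expectations sum to at most $\delta\sum_j\Phi_j$. The matrix Chernoff inequality (Proposition 10(d)) and eqns. (6) and (9) then give

$$\Big\|\sum_j\|\xi_j\|_2^2\Phi_j\Big\|_2\lesssim\frac{\varepsilon^2}{L^2}+\delta L\lesssim\frac{\varepsilon^2}{L}.$$

The third bound follows from $\|\tilde z_j\|_2^2\le2\mu_j+2\|\xi_j\|_2^2$ and eqn. (9).

The four failure probabilities are at most $2k$, $k+c$, $c(k+1)$ and $k$ times $e^{-L}$. ∎

**Proof of Theorem 1.** Fix a set $I_1$ for which Lemma 7 holds. This fixes $\widetilde Z_1$ and $K_2$, and $I_2$ is independent of both. We write

$$\widetilde Z_2\widetilde Z_1^\top-ZZ^\top=(\widetilde Z_2-Z_{K_2})\widetilde Z_1^\top-Z_{K_1\setminus K_2}\widetilde Z_1^\top+Z_{K_1}(\widetilde Z_1-Z_{K_1})^\top+(Z_{K_1}Z_{K_1}^\top-ZZ^\top)$$

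and bound each of the four terms by $O(\varepsilon)$.

For the first term, apply Lemma 6 with $K=K_2$ and $Q=\widetilde Z_1$. By Lemma 7 and the definition of $K_2$, each of the three quantities in that lemma is $O(\varepsilon^2)$. This step fails with probability at most $2ke^{-L}$.

For the second term, every $i\in K_1\setminus K_2$ satisfies $1<\delta L^2\|\tilde z_{y_i}\|_2^2/(\varepsilon^2r_in_{y_i})$. Hence, by eqn. (7) and Lemma 7,

$$\|Z_{K_1\setminus K_2}\|_2^2\le\frac{\delta L^2}{\varepsilon^2}\Big\|\sum_j\|\tilde z_j\|_2^2\Phi_j\Big\|_2\lesssim\delta L.$$

Multiplying by $\|\widetilde Z_1\|_2^2\lesssim\varepsilon^2/(\delta L)$ gives $O(\varepsilon^2)$.

The third term is bounded in Lemma 7. By eqns. (7) and (8), the fourth has norm at most $2\|Z-Z_{K_1}\|_2\le2\sqrt{2\|\Gamma\|_2}\lesssim\varepsilon$. Eqn. (5) now yields $\|\widehat H-H\|_2\lesssim\varepsilon$.

Finally, $|I_1|+|I_2|$ has mean at most $4s$ by Lemma 5, so it exceeds $8s$ with probability at most $e^{-4s/3}\le e^{-L}$. The total failure probability is at most

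$$(3c+8k+ck+1)e^{-L}\le13\,ck\,e^{-L}\le\eta,$$

and at most $2s+8s$ labels are queried. ∎

## 4 Proof of Theorem 3

A *block of size $m$* is a column of $A$ that equals $\sqrt{\lambda/(2m)}$ on $m$ "positive" points, equals $-\sqrt{\lambda/(2m)}$ on $m$ "negative" points, and vanishes elsewhere. Our instances consist of blocks on disjoint sets of points, possibly together with zero rows.

Such a matrix is centered and has $A^\top A=\lambda I$. Thus $d_\lambda$ is half the number of blocks, and we may take $V=I$ and $U=A/\sqrt\lambda$. It follows that

$$\sqrt\lambda\,G=\tfrac12U^\top\Omega,\tag{10}$$

and eqn. (3) says that $\|\lambda\widehat X\widehat X^\top-\lambda GG^\top\|_2\le\varepsilon$.

All points not otherwise assigned form one *background* class. We assume that no point is queried twice. The *transcript* consists of the algorithm's random seed, its queries and their answers.

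Our first construction hides information in pairs of points. Let $p$ be even, with $16\le p\le m$. In a block of size $m$, mark $p$ positive and $p$ negative points uniformly at random. Split the marked points into $p$ classes of size two in one of two ways:

- Under $P_0$, use a uniformly random matching between the positive and the negative marked points.
- Under $P_1$, use a uniformly random perfect matching within each sign.

The $p$ class names are assigned to the pairs uniformly at random. Labels outside the block are independent of these choices and have the same law under $P_0$ and $P_1$.

**Lemma 8.** *If the expected number of queries in the block under $P_0$ is at most $m/(2048\sqrt p)$, then the transcripts under $P_0$ and $P_1$ have total variation distance less than $1/3$.*

*Proof.* Let $q=m/(128\sqrt p)$ and $h=\sqrt p/4\le p/16$. Call a transcript *good* if it has at most $q$ queries in the block, at most $h$ of them hit marked points, and no two of those marked points share a class. We bound the probability under $P_0$ of violating each condition in turn.

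The first condition fails with probability at most $1/16$, by Markov's inequality.

Each of the first $\lfloor q\rfloor$ queries in the block hits a marked point with conditional probability at most $p/(m-q)\le2p/m$. So these queries hit more than $h$ marked points with probability at most $2pq/(mh)=1/16$.

Under $P_0$, the name of a newly found marked point is uniform among the names not yet seen with that sign. Thus the first $\lfloor h\rfloor$ marked points contain a repeated name with probability at most $h^2/(2(p-h))\le1/30$.

Now fix the seed and a good transcript. Under either law, its probability is a common factor times the probability that the marked points it contains lie in distinct pairs. The common factor accounts for the positions of the marks, the class names and the labels outside the block. Under $P_1$, the probability of distinct pairs is at least $1-h^2/(2(p-1))\ge29/30$. So each good transcript is at least $29/30$ times as likely under $P_1$ as under $P_0$.

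The total variation distance is therefore at most $\frac1{16}+\frac1{16}+\frac1{30}+\frac1{30}<\frac13$. ∎

Our second construction hides information in the signs of single points.

**Lemma 9.** *Let $J$ be a set of $N$ points, half positive and half negative. Place marks $1,\dots,p$ on distinct uniformly random points of $J$. A query reveals the mark on a point, if there is one. Suppose an algorithm makes more than $N/20$ queries in $J$ with probability at most $1/20$, and then guesses the sign of each marked point. Then the probability that at most $p/10$ guesses are wrong is less than $2/3$.*

*Proof.* By exchangeability, mark $j$ is found in the first $\lfloor N/20\rfloor$ queries with probability at most $1/20$. So, with probability at least $9/10$, the algorithm makes at most $N/20$ queries in $J$ and does not find mark $j$.

Given such a transcript, the mark is uniform over the unqueried points, and each sign has probability at least $9/20$. The expected fraction of wrong guesses is thus at least $0.405$. If the conclusion failed, this expectation would be at most $\frac23\cdot\frac1{10}+\frac13=0.4$. ∎

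**Proof of Theorem 3.** We treat the terms in $1/\varepsilon^2$ first, using Lemma 9 with

$$m=\Big\lfloor\frac{p}{10240\,\varepsilon^2}\Big\rfloor\ge p.$$

Let $\theta\in\{\pm1\}^p$ be the vector of signs of the marked points. If a real vector $\hat\theta$ satisfies $\|\hat\theta-\theta\|_2^2\le p/10$, then at most $p/10$ of its signs are wrong.

*Part (c).* Take one block of size $m$, let $J$ be its points, and make each of $p=c-1$ marked points a singleton class. By eqn. (10), the corresponding entries of $\sqrt\lambda\,G$ are $\theta_j/\sqrt{8m}$. Eqn. (2) then yields $\hat\theta$ with $\|\hat\theta-\theta\|_2^2\le8m\varepsilon^2\le p/10$. Lemma 9 forces $s>m/10=\Omega(c/\varepsilon^2)$.

*The first terms in parts (a) and (b).* Take $D$ blocks of size $m$ and $p\le D$ *anchor* blocks of size one, so that $d_\lambda\le D$. Class $j\le p$ consists of the positive point of anchor $j$ and the point carrying mark $j$. Add enough zero rows to the background class that its contribution to $\lambda GG^\top$ has norm at most $\varepsilon$ for every placement of the marks.

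Apart from that contribution, eqn. (10) shows that the entry of $\lambda GG^\top$ indexed by block $\ell$ and anchor $j$ equals $\theta_j/(16\sqrt m)$ if mark $j$ lies in block $\ell$, and zero otherwise. After multiplying by $16\sqrt m$, eqn. (3) determines this $D\times p$ matrix of signs and zeros with spectral error at most

$$32\sqrt m\,\varepsilon\le\sqrt{p/10}.$$

For part (a), take $p=1$ and let $J$ be the union of the $D$ large blocks. The error is less than $1/2$, so the estimated entry of largest magnitude has sign $\theta_1$. Lemma 9 forces $s>Dm/10=\Omega(D/\varepsilon^2)$.

For part (b), take $p=\min\{c-1,D\}$. In one round, the law of the queries depends only on $A$, $\lambda$ and the class sizes. Let $J$ be a large block that receives at most $s/D$ queries in expectation. Its row of the estimated matrix is a vector $\hat\theta$ with $\|\hat\theta-\theta\|_2^2\le p/10$. If $s/D\le2m/400$, then Markov's inequality and Lemma 9 give a contradiction. Hence $s=\Omega(D\min\{c,D\}/\varepsilon^2)$.

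*The second terms in parts (a) and (b).* We now use Lemma 8, with $D$ blocks of size $m=\lfloor p/(9\varepsilon)\rfloor$. The background class sums to zero in every block. By eqn. (10), the diagonal entry of $\lambda GG^\top$ for a block containing pairs is $0$ under $P_0$ and $p/(4m)>2\varepsilon$ under $P_1$. The class sizes are the same under both laws. A successful algorithm must therefore produce transcripts at total variation distance at least $1/3$.

For part (a), let $p$ be the largest even integer not exceeding $(c-1)/D$. Label all $D$ blocks independently according to $P_0$, using disjoint sets of class names. Some block receives at most $s/D$ queries in expectation. Switching that block to $P_1$ and applying Lemma 8 gives

$$s>\frac{Dm}{2048\sqrt p}=\Omega\Big(\frac{\sqrt{cD}}{\varepsilon}\Big).$$

For part (b), let $p$ be the largest even integer not exceeding $c-1$. Put all the pairs in a block that receives at most $s/D$ queries in expectation, and assign the other blocks to the background. Lemma 8 gives $s=\Omega(D\sqrt c/\varepsilon)$.

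Both arguments need $p\ge16$. If this fails, then $c\le16D$ in part (a), or $c\le16$ in part (b), and the first term already dominates up to a constant. ∎

*Larger classes.* Repeating each row $h$ times and dividing $A$ by $\sqrt h$ leaves $G$ and $d_\lambda$ unchanged. A query to the new instance can be simulated by one query to the old instance. So Theorem 3 also holds when all classes are arbitrarily large. Appending zero columns extends it to $d\gg n$.

*Unknown class sizes.* Take one block of size one and $n-2$ zero rows. Let the first of two classes be either the positive point alone, or the positive point together with one random zero row. As $n$ grows, $\lambda GG^\top$ tends to $1/8$ in the first case and to $1/16$ in the second. An algorithm that is not told the class sizes must find the extra point to distinguish the two cases, which takes $\Omega(n)$ queries.

## 5 Conclusion and Open Problems

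The discriminant directions and the matrix $G$ induce the same distances, but those distances can be learned from far fewer labels than $G$. We have determined the number of labels up to logarithmic factors for adaptive algorithms, and up to constants for one round. Our guarantee is additive and concerns the metric only. Assigning a test point to a named class still requires a labeled reference point from that class.

One open problem is to close the logarithmic gap between Theorem 1 and Theorem 3(a). A second is to determine the label complexity when the class sizes are unknown but lie within a constant factor of one another, a case that our $\Omega(n)$ example does not cover. Finally, it would be interesting to replace the SVD in Algorithm 1 by the iterative sketching method of [1], so as to save time as well as labels.

## Appendix A Preliminary results

We use the following standard facts; see [21].

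**Proposition 10.**

*(a) (Golden–Thompson.) For symmetric $S$ and $T$, $\operatorname{tr}e^{S+T}\le\operatorname{tr}(e^Se^T)$.*

*(b) (Consequence of Lieb's theorem.) For a fixed symmetric $S$ and a bounded random symmetric $T$,*

$$\mathbb E\operatorname{tr}e^{S+T}\le\operatorname{tr}\exp(S+\ln\mathbb Ee^T).$$

*Moreover, $\operatorname{tr}\exp$ is monotone with respect to $\preceq$.*

*(c) (Matrix Bernstein.) Let $T_i$ be independent, centered $k\times a$ matrices with $\|T_i\|_2\le\beta$. Let $v=\max\{\|\sum_i\mathbb ET_iT_i^\top\|_2,\|\sum_i\mathbb ET_i^\top T_i\|_2\}$. Then, for $x>0$,*

$$\Pr\Big[\big\|\textstyle\sum_iT_i\big\|_2\ge x\Big]\le(k+a)\exp\Big(-\dfrac{x^2}{2v+2\beta x/3}\Big).$$

*In particular, $\|\sum_iT_i\|_2^2\lesssim vL+\beta^2L^2$ with probability at least $1-(k+a)e^{-L}$.*

*(d) (Matrix Chernoff.) Let $T_i$ be independent $k\times k$ matrices with $0\preceq T_i\preceq\beta I_k$, and let $\nu=\|\sum_i\mathbb ET_i\|_2$. Then $\mathbb E\operatorname{tr}\exp(\sum_iT_i/\beta)\le ke^{(e-1)\nu/\beta}$. In particular, $\|\sum_iT_i\|_2\le2\nu+\beta L$ with probability at least $1-ke^{-L}$.*

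## Appendix B Proof of Theorem 2

Here we keep all the columns of $B$ and discard no points. Set

$$\delta=\min\Big\{\frac{\varepsilon^2}{200\min\{c,D\}},\ \frac{\varepsilon}{10\sqrt c}\Big\},\qquad\pi_i=\min\{1,\|b_i\|_2^2/\delta\}.$$

Draw independent sets $I_1,I_2$, each containing every $i$ independently with probability $\pi_i$. Query both in one round. Put $\widetilde Z_t=\sum_{i\in I_t}b_i\Omega_{i*}/\pi_i$ for $t=1,2$, and output $[\widetilde Z_2\widetilde Z_1^\top]_+$.

Let $z_j$ be the $j$-th column of $Z=B^\top\Omega$. The $2c$ columns of $\widetilde Z_1$ and $\widetilde Z_2$ are independent. The $j$-th column of each has mean $z_j$ and total variance $v_j\le\sum_{i:y_i=j}\delta/n_j=\delta$. Therefore

$$\mathbb E\|\widetilde Z_2\widetilde Z_1^\top-H\|_F^2=\sum_j\Big[(\|z_j\|_2^2+v_j)^2-\|z_j\|_2^4\Big]\le2\delta\|Z\|_F^2+c\delta^2\le\frac{\varepsilon^2}{50},$$

where we used $\|Z\|_F^2\le\min\{c,D\}$. By Markov's inequality and eqn. (5), eqn. (4) fails with probability at most $0.08$.

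The expected value of $|I_1|+|I_2|$ is at most $2D/\delta$. If this sum exceeds $20D/\delta$, we stop without querying, which happens with probability at most $0.1$. The algorithm thus succeeds with probability greater than $2/3$, using at most

$$\frac{20D}{\delta}=O\Big(\frac{D\min\{c,D\}}{\varepsilon^2}+\frac{D\sqrt c}{\varepsilon}\Big)$$

labels. ∎
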